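# SHARP EXCITATION MARGINS FOR SET ESTIMATION OF NONLINEAR CONTINUOUS-TIME SYSTEMS WITH POLYNOMIALLY MANY MODEL INTEGRATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** − This paper studies guaranteed estimation of $q$ parameters, entering a model nonlinearly, from $m$ output samples with bounded noise. A linear parameter-varying (LPV) approximation is assumed to enclose the regressor of each sample in a known centrally symmetric convex set. Its excitation margin is the factor by which these sets can be dilated while all enclosed regressors stay persistently exciting. The worst-case number of model integrations is shown to have a sharp threshold in this margin: $\sqrt2$ for ellipsoids, $2$ for intervals and zonotopes, and $3$ for polytopes and general convex sets. For any fixed margin above the threshold, polynomially many integrations give a guaranteed box. For any fixed margin below it, there are stable noise-free systems that require $e^{cq}$ integrations ($\exp(q^c)$ for polytopes). The upper bound counts integrations only, not the arithmetic between them. Consequences for adaptive state observation and fault detection are derived.

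## 1. Introduction

Estimation from bounded-error data has been studied for several decades, and for nonlinear models its cost remains the main obstacle. Consider the system

$$\dot x=f(t,x,\theta),\qquad y=Cx+v, \tag{1}$$

where $x\in R^n$ is the state, $\theta\in R^q$ is an unknown constant vector and $v$ is a bounded noise. Known inputs are included in the dependence on $t$. The standard guaranteed method is set inversion [1], [2]. For a parameter box of side $W$ and a tolerance $\varepsilon$, it may integrate the model about $(W/\varepsilon)^q$ times.

Efimov, Raïssi and Zolghadri [3] proposed to avoid this cost by combining a guaranteed LPV approximation with persistency of excitation (PE). In their design $\theta$ enters linearly, through a regressor that depends only on the output, which they list among the main restrictions. For the general system (1) the regressor is not measured, and the LPV approximation only encloses it. This leaves a basic question. *If every enclosed regressor is persistently exciting, can the exponential cost be avoided?*

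Adaptive estimators for nonlinear parameterizations usually rely on monotonicity [4], or explore the parameter set by a search [5] or by a bank of observers [6]. Convergence results for interval Newton methods typically use strong regularity, a contraction condition [7]. For fixed points of $\ell_p$-contractions, polynomially many evaluations suffice [8], [9], and polynomial-time algorithms have been given for fixed finite $p$ [10], [11]. Those problems have as many equations as unknowns, and the evaluation points in [8], [9] come from Brouwer's theorem. In estimation there are more equations than unknowns, and different samples detect different errors. No criterion for polynomial cost seems to be available in that case.

It is proven below that PE alone is not enough. What matters is the factor $\alpha$ by which the enclosures can be dilated without losing PE. The critical value $\alpha^*$ depends on their shape.

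| Regressor enclosures | $\alpha^*$ | Fixed $\alpha>\alpha^*$ | Fixed $\alpha<\alpha^*$, worst case |
|---|---|---|---|
| ellipsoids | $\sqrt2$ | polynomial | at least $e^{cq}$ |
| intervals, zonotopes | $2$ | polynomial | at least $e^{cq}$ |
| symmetric polytopes or convex sets | $3$ | polynomial, also at $\alpha=3$ | at least $\exp(q^c)$ |

The table counts model integrations. "Polynomial" refers to $q$, the number $m$ of samples, and the logarithms of the accuracy and of a condition number. In the first two rows the degree obtained grows as $\alpha$ approaches $\alpha^*$. The arithmetic between integrations is not claimed to be polynomial. Under a stronger, uniform version of the margin, however, linear programming suffices for $\alpha>2$, while for intervals with $\alpha<2$ no polynomial-time estimator exists unless NP = RP.

The estimator discards grid candidates by well-chosen evaluations, as in [8]. Its evaluation points come from a metric lemma instead of a fixed point theorem. The lemma is related to the theory of sparse spanners [12], [13], where the constants $3$ and $\sqrt2$ also occur.

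Section 2 states the problem and Section 3 collects preliminaries. Section 4 presents the estimator and proves all entries of the table. Section 5 gives an on-line adaptive set observer, and Section 6 treats fault detection.

## 2. Problem statement

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The vector $\theta$ lies in a known box $\Theta$ with sides at most $W$. Until Section 5 we take $x(0)=x_0+H\theta$ with known $x_0$ and $H$, so unknown initial conditions are part of $\theta$.

A guaranteed LPV approximation of (1) is an identity

$$f(t,\xi,p)-f(t,x,\theta)=A(\rho)(\xi-x)+G(\rho)(p-\theta),\qquad p,\theta\in\Theta, \tag{2}$$

in which $\rho$ is unknown, is measurable along trajectories, and belongs to a known set $\Upsilon(t)$. The solutions for $p$ and $\theta$ then differ by $\Omega(t)(p-\theta)$, where

$$\dot\Omega=A(\rho(t))\Omega+G(\rho(t)),\qquad \Omega(0)=H .$$

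Let $F(\theta)\in R^m$ collect $m$ scalar samples of $Cx$, and write $y=F(\theta)+v$, $\|v\|\le\eta$, for the record. The regressor of sample $i$ is a row of $C\Omega(t_i)$. Suppose that it is enclosed, for all admissible $\rho$, in $c_i+D_i$, where $D_i=-D_i$ is compact and convex. The support function $d_i(u)=\max_{w\in D_i}w^Tu$ is a seminorm, and we obtain the following property.

**Assumption 1**. *There are known vectors $c_i$ and seminorms $d_i$ such that*

$$|F_i(a)-F_i(b)-c_i^T(a-b)|\le d_i(a-b),\qquad a,b\in\Theta,\quad i=\overline{1,m}. \tag{3}$$

We fix $\Lambda$ with $|c_i^Tu|+d_i(u)\le\Lambda\|u\|$ for all $i$ and $u$. For ellipsoids $d_i(u)=\|R_iu\|_2$. For zonotopes $d_i(u)=\|R_iu\|_1$, and intervals correspond to diagonal $R_i$.

The aim is to enclose the feasible set

$$\Theta_y=\{\theta\in\Theta:\|F(\theta)-y\|\le\eta\}$$

in a small box. The estimator knows $\Theta$, $y$, $\eta$, $c_i$ and $d_i$. It may evaluate $F$ at points $p\in\Theta$ of its choice, called *probes*. Each probe costs one integration of (1).

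## 3. Preliminaries

*A. Persistency of excitation with a margin*

The approximation has *margin* $\alpha\ge1$ with *level* $\vartheta>0$ if

$$\max_i\{|c_i^Tu|-\alpha d_i(u)\}\ge\vartheta\|u\|,\qquad u\in R^q. \tag{4}$$

Equivalently, every matrix $M$ whose rows belong to the dilated sets $c_i+\alpha D_i$ satisfies $\|Mu\|\ge\vartheta\|u\|$. Such a matrix obeys the PE inequality $M^TM\ge\vartheta^2q^{-1}I$. Conversely, if all these matrices have full column rank, then (4) holds for some $\vartheta$ by compactness.

Thus $\alpha=1$ means PE of all enclosed regressors. It already implies that $\Theta_y$ has diameter at most $2\eta/\vartheta$, so only the cost of locating $\Theta_y$ is in question. Note that $\vartheta\le\Lambda$.

The margin is called *uniform* if the stronger inequality holds:

$$\max_i|c_i^Tu|-\alpha\max_i d_i(u)\ge\vartheta\|u\|,\qquad u\in R^q. \tag{5}$$

*B. Common intermediate points*

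For a seminorm $d$, say that a point $p$ *serves* the pair $(a,b)$ if

$$d(a-p)+d(p-b)\le\alpha\, d(a-b).$$

**Lemma 1**. *Let $A,B\subset R^q$ be finite and nonempty, and let $\mathcal E\subset A\times B$ contain at least $|A||B|/m$ pairs. Then some point of the convex hull of $A\cup B$ serves at least $\tau|A||B|$ pairs of $\mathcal E$, where*

(i) *$\tau=1/(2m^2)$ if $\alpha\ge3$;*

(ii) *$\tau=1/(2s^3m^{s^2})$ if $\alpha\ge\alpha^*s/(s-1)$ for an integer $s\ge2$, and either $d(u)=\|Ru\|_1$, $\alpha^*=2$, or $d(u)=\|Ru\|_2$, $\alpha^*=\sqrt2$.*

**Proof**. All points below are drawn independently and uniformly.

(i) Draw $a\in A$ and $b,b'\in B$. By Jensen's inequality both $(a,b)$ and $(a,b')$ lie in $\mathcal E$ with probability at least $m^{-2}$. By symmetry, with probability at least $m^{-2}/2$ we have in addition $d(a-b')\le d(a-b)$. Then

$$d(a-b')+d(b'-b)\le2d(a-b')+d(a-b)\le3d(a-b).$$

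It remains to fix the best value of $b'$.

(ii) Draw $a_1,\dots,a_s\in A$ and $b_1,\dots,b_s\in B$. As in [14], Jensen's inequality shows that $(a_j,b_1)\in\mathcal E$ for all $j$ with probability at least $m^{-s}$. A second application shows that all $s^2$ pairs lie in $\mathcal E$ with probability at least $m^{-s^2}$.

Let $d(u)=\|Ru\|_1$, and put $D=\sum_{j,k}d(a_j-b_k)$. We use the negative type inequality [15]

$$\sum_{j,l}d(a_j-a_l)+\sum_{k,l}d(b_k-b_l)\le2D.$$

It can be checked one coordinate at a time: for real numbers the right side minus the left side equals $2\int(\#\{j:a_j\le t\}-\#\{k:b_k\le t\})^2dt$.

One of the two sums on the left is therefore at most $D$. If it is the first, then

$$\sum_{j,k}\sum_{l\ne j}[d(a_j-a_l)+d(a_l-b_k)]\le sD+(s-1)D\le\alpha\sum_{j,k}\sum_{l\ne j}d(a_j-b_k).$$

Hence some $a_l$ with $l\ne j$ serves some pair $(a_j,b_k)$. In the other case some $b_l$ with $l\ne k$ does so. There are fewer than $2s^3$ such choices of indices.

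Now let $d(u)=\|Ru\|_2$. Denote by $\bar a$ and $\bar b$ the sample means, and by $p_{jk}$ the mean of the $2s-2$ sample points other than $a_j$ and $b_k$. Put

$$e=R(\bar a-\bar b),\quad u_j=R(a_j-\bar a),\quad w_k=R(b_k-\bar b),\quad \beta=1/(2s-2).$$

Then

$$R(a_j-p_{jk})=e/2+(1+\beta)u_j+\beta w_k,\qquad R(b_k-p_{jk})=-e/2+\beta u_j+(1+\beta)w_k.$$

Cross terms vanish on averaging over $j$ and $k$. With $V=\operatorname{avg}\|u_j\|_2^2+\operatorname{avg}\|w_k\|_2^2$ we get

$$\operatorname{avg}\,[d(a_j-p_{jk})+d(p_{jk}-b_k)]^2\le\|e\|_2^2+2[(1+\beta)^2+\beta^2]V\le2(1+2\beta)^2\operatorname{avg}d(a_j-b_k)^2 .$$

Since $2(1+2\beta)^2\le\alpha^2$, some $p_{jk}$ serves $(a_j,b_k)$. There are $s^2$ choices of indices.

In both cases, for one fixed choice of indices, the pair lies in $\mathcal E$ and is served with probability at least $\tau$. The serving point is independent of that pair, so its best value can be fixed. ∎

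*C. Auxiliary results*

The lower bounds use three published facts.

(F1) [16]. Let $\Phi$ be a function of $k$ independent random variables, and suppose that changing one variable changes $\Phi$ by at most $\beta$. Then each of the events $\Phi\ge E\Phi+t$ and $\Phi\le E\Phi-t$ has probability at most $\exp(-2t^2/(k\beta^2))$.

(F2) [17]. For every fixed $\lambda\in(0,1)$ there are polynomial-time computable injective codes $\mathrm{Enc}:\{0,1\}^j\to\{\pm1\}^J$, with $J$ polynomial in $j$, and a polynomial-time algorithm which, given $u\in\{\pm1\}^J$, lists all $w$ with $u^T\mathrm{Enc}(w)\ge\lambda J$.

(F3) [18]. If a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one, then NP = RP.

## 4. Interval parameters estimation

A probe $p$ returns the residual $r=F(p)-y$. By (3), every $\theta\in\Theta_y$ satisfies

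$$|r_i-c_i^T(p-\theta)|\le d_i(p-\theta)+\eta,\qquad i=\overline{1,m}. \tag{6}$$

The estimators below use no other property of the residuals.

*A. The uniform case*

Under (5), the classical factor-two argument for interpolatory algorithms [19] is enough.

**Proposition 1**. *Let Assumption 1 and (5) hold with $\alpha>2$. Starting from $p_0\in\Theta$, solve the linear programs*

$$p_{k+1}\in\arg\min_{a\in\Theta}\max_i|F_i(p_k)-y_i-c_i^T(p_k-a)|. \tag{7}$$

*Then every $\theta\in\Theta_y$ satisfies*

$$\|p_k-\theta\|\le\Big(\frac2\alpha\Big)^k\frac{\Lambda W}\vartheta+\frac{2\alpha\eta}{(\alpha-2)\vartheta}.$$

**Proof**. Put $E_k=\max_i|c_i^T(p_k-\theta)|$. By (5) and (6), the objective of (7) is at most $E_k/\alpha+\eta$ at $\theta$, and hence also at $p_{k+1}$. The triangle inequality gives $E_{k+1}\le2E_k/\alpha+2\eta$. Finally, $E_0\le\Lambda W$ and $\vartheta\|p_k-\theta\|\le E_k$. ∎

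Condition (4) does not provide such a contraction, even for intervals.

**Example 1**. Let $q\ge8$ be even and take the matrix $S_{ij}=\operatorname{sign}(j-i)$ from [20]. For $w\in R^q$ put $z_i=\sum_{j>i}w_j-\sum_{j\le i}w_j$. Then

$$2w_i=z_{i-1}-z_i,\qquad 2(Sw)_i=z_{i-1}+z_i,\qquad z_q=-z_0 .$$

These relations show that $S$ is invertible and has an eigenvalue of modulus $\cot(\pi/2q)>4$. For $w\ne0$ there is an index with $z_{i-1}z_i\le0$ and $z_{i-1}\ne z_i$. At this index $|(Sw)_i|\le|w_i|\ne0$.

Let $c_i^T$ be the rows of $S^{-1}$ and $d_i(u)=|u_i|/4$. Then (4) holds with $\alpha=3$ and some $\vartheta>0$. However, for $F(\theta)=(S^{-1}+I/4)\theta$ and exact data, the iteration (7) multiplies the error by $-S/4$ near an interior $\theta$. It is therefore unstable. □

*B. The estimator equations*

Fix a tolerance $0<\varepsilon\le W$ and put

$$\delta=\frac{\vartheta\varepsilon}{3\Lambda},\qquad \eta'=\eta+\Lambda\delta,\qquad h=\frac{\eta'}\vartheta,\qquad \kappa=\frac{3\Lambda W}{\vartheta\varepsilon}.$$

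Initially, $\mathcal S\subset\Theta$ is a grid of $N\le\kappa^q$ candidates that comes within $\delta$ of every point of $\Theta$. After a probe $p$ with residual $r$, a candidate $a$ is kept in $\mathcal S$ only if

$$|r_i-c_i^T(p-a)|\le d_i(p-a)+\eta',\qquad i=\overline{1,m}. \tag{8}$$

The procedure is as follows.

1. If $\mathcal S$ is empty, report that no parameter is feasible.
2. If all sides of the smallest box containing $\mathcal S$ are at most $2h+2\varepsilon/3$, return its center $\hat\theta$.
3. Otherwise choose a longer side $j$, with midpoint $\mu$, and set $A=\{a\in\mathcal S:a_j>\mu+h\}$, $B=\{b\in\mathcal S:b_j<\mu-h\}$.
4. Choose the sample $i$ for which the following set is largest:
$$\mathcal E_i=\{(a,b)\in A\times B:\ |c_i^T(a-b)|>\alpha d_i(a-b)+2\eta'\}.$$
Probe the point given by Lemma 1 for $d_i$ and $\mathcal E_i$. Remove from $\mathcal S$, $A$ and $B$ the candidates that violate (8).
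5. Repeat step 4 until $A$ or $B$ is empty, then go to step 1.

Each bisection ends with one side eliminated, so the procedure never branches.

*C. Margins above the threshold*

**Theorem 1**. *Let Assumption 1 and (4) hold, together with one of the conditions:*

(i) *$\alpha\ge3$;*

(ii) *all $D_i$ are zonotopes (in particular, intervals) and $\alpha>\alpha^*=2$;*

(iii) *all $D_i$ are ellipsoids and $\alpha>\alpha^*=\sqrt2$.*

*Then the procedure stops after at most $K$ probes, where*

$$K=6m^2q^2\ln^2\kappa\ \text{ in case (i)},\qquad K=6s^3m^{s^2}q^2\ln^2\kappa,\quad s=\Big\lceil\frac{\alpha}{\alpha-\alpha^*}\Big\rceil,\ \text{ in cases (ii), (iii)}.$$

*It either reports correctly that $\Theta_y$ is empty, or returns $\hat\theta\in\Theta$ such that*

$$\|\theta-\hat\theta\|\le\eta/\vartheta+\varepsilon\qquad\text{for all }\theta\in\Theta_y. \tag{9}$$

**Proof**. Let $\theta\in\Theta$ satisfy (6) at all probes, and let $a$ be a grid point within $\delta$ of it. Since $|c_i^T(a-\theta)|+d_i(a-\theta)\le\Lambda\delta$, the point $a$ always satisfies (8) and is never removed. This justifies step 1. At step 2 it gives

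$$\|\theta-\hat\theta\|\le\delta+h+\varepsilon/3\le\eta/\vartheta+\varepsilon .$$

In step 4, every pair of $A\times B$ has $\|a-b\|>2\eta'/\vartheta$, so by (4) it belongs to some $\mathcal E_i$. The largest of these sets has at least $|A||B|/m$ elements, and Lemma 1 applies.

Suppose that the probe $p$ serves $(a,b)\in\mathcal E_i$. If both $a$ and $b$ satisfied (8), we would have

$$|c_i^T(a-b)|\le d_i(p-a)+d_i(p-b)+2\eta'\le\alpha d_i(a-b)+2\eta',$$

contrary to the definition of $\mathcal E_i$. Thus, whatever the residual, every served pair of $\mathcal E_i$ loses a member. The product $|A||B|$ is multiplied by at most $1-\tau$. Initially it is at most $N^2/4$, so it reaches zero after at most

$$\tau^{-1}\ln(N^2/4)+1\le2\tau^{-1}q\ln\kappa$$

probes.

When $A$ or $B$ is empty, a side of length $w$ has been reduced to at most $w/2+h$. Its excess over $2h$ has been halved. No side ever grows, so each coordinate is bisected at most $\lceil\log_2(3W/2\varepsilon)\rceil\le\log_2\kappa$ times. The total number of probes is at most $3\tau^{-1}q^2\ln^2\kappa$. Substituting $\tau$ from Lemma 1 gives $K$. ∎

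**Remark 1**. The probes can be found by exhaustive search among the candidates and their means of $2s-2$ terms. This search does not involve the model, but it may take exponential time. Theorem 1 bounds the number of integrations only. □

*D. Hidden parameters*

Every map $F$ satisfying (3) is realized by the system

$$\dot x=-x+2F(\theta),\qquad x(0)=0,\qquad y=x\in R^m, \tag{10}$$

sampled at $t=\ln2$. Its state matrix is Hurwitz and cooperative, and the sets $c_i+D_i$ enclose its regressors. A whole trajectory carries the same information as one value of $F$. It is therefore enough to construct hard maps $F$.

Let $\eta=0$. Say that a randomized estimator *locates the parameter* for a given approximation if, for every $F$ satisfying (3) and every $\theta\in\Theta$, it returns from $y=F(\theta)$ a point at distance less than $1/2$ from $\theta$ with probability at least $1/2$.

Fix a map $F^0$ satisfying (3). Say that $a$ is *hidden at* $p$ if

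$$|F_i^0(p)-c_i^T(p-a)|\le d_i(p-a),\qquad i=\overline{1,m}. \tag{11}$$

Define $F_i^a(p)$ as the median of the three numbers $F_i^0(p)$ and $c_i^T(p-a)\pm d_i(p-a)$. The next lemma is a form of the usual indistinguishability argument [21].

**Lemma 2**. *The map $F^a$ satisfies (3), vanishes at $a$, and equals $F^0$ wherever $a$ is hidden. Let $\mathcal A\subset\Theta$ be a finite set with pairwise distances at least $1$. Suppose that at each $p\in\Theta$ all but a fraction $\pi_0$ of $\mathcal A$ is hidden. Then an estimator that locates the parameter with at most $K$ probes satisfies $K\pi_0+1/|\mathcal A|\ge1/2$.*

**Proof**. After subtraction of $c_i^Tp$, each of the three functions is 1-Lipschitz with respect to $d_i$, and so is their median. The other two properties of $F^a$ are immediate.

Take $a$ uniformly from $\mathcal A$, with $F=F^a$ and $y=0$. Fix the random choices of the estimator and run it for at most $K$ probes with answers from $F^0$. Except with probability $K\pi_0$, the point $a$ is hidden at all these probes, and the run on $F^a$ is identical. Its output is at distance less than $1/2$ from at most one point of $\mathcal A$. ∎

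*E. The interval and ellipsoidal cases*

**Theorem 2**. *Consider intervals, with $\alpha^*=2$, or ellipsoids, with $\alpha^*=\sqrt2$, and let $1\le\alpha<\alpha^*$. There are constants $c,\vartheta>0$ and, for arbitrarily large $q$, approximations of this type with $\Theta=[-1,1]^q$, $m\le q/c$, $\Lambda=2$ and uniform margin $\alpha$ with level $\vartheta$, such that:*

(i) *locating the parameter requires at least $e^{cq}/2-1$ probes in the worst case;*

(ii) *unless NP = RP, no randomized polynomial-time estimator locates the parameter, even if it is given the text of a polynomial-time program that computes $F$ at rational points.*

**Proof**. Let $\nu=1$ for intervals and $\nu=2$ for ellipsoids, so that $\alpha^*=2^{1/\nu}$. Write $|u|_\nu=(\operatorname{avg}_j|u_j|^\nu)^{1/\nu}$. For an integer $g$ put

$$\ell=2^g-1,\qquad \gamma_0=\Big(\frac{\ell+1}{2\ell}\Big)^{1/\nu}.$$

Since $\gamma_0\to1/\alpha^*$ as $g\to\infty$, we can fix $g$, $\gamma$ and $\chi$ with $\gamma_0<\gamma$ and $\alpha\gamma<\chi<1$.

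For $z\in\{\pm1\}^g$, let $\psi(z)\in\{\pm1\}^\ell$ list the products $\prod_{i\in I}z_i$ over nonempty sets $I$. These vectors form a regular simplex with mean zero. Any two differ in $(\ell+1)/2$ entries, so $|\psi(z)-\psi(z')|_\nu=2\gamma_0$ for $z\neq z'$. By compactness, there is a finite set $\Sigma$ of linear forms on $R^\ell$ such that

$$\chi|u|_\nu\le\max_{\sigma\in\Sigma}|\sigma(u)|\le|u|_\nu .$$

Let $q=k\ell$ and split $u\in R^q$ into blocks $u_1,\dots,u_k$. The samples are indexed by $i=(t,\sigma)$, with

$$c_i^Tu=\sigma(u_t),\qquad d_i(u)=\gamma|u|_\nu .$$

Thus $m=k|\Sigma|$, and $\Lambda=2$ is admissible. The quantity $\max_t|u_t|_\nu$ is at least $|u|_\nu$ and at least $\|u\|/\ell$. Hence (5) holds with $\vartheta=(\chi-\alpha\gamma)/\ell$.

Let $\mathcal A$ consist of the $2^{gk}$ vectors whose blocks are vertices of the simplex. Put $F_i^0(p)=\sigma(p_t)-\mu_\sigma$, where $\mu_\sigma$ is the midpoint of the range of $\sigma$ on the simplex. For $a\in\mathcal A$, the left side of (11) is $|\sigma(a_t)-\mu_\sigma|\le\gamma_0$. For $p\in\Theta$, the right side is at least $\gamma|p-a|_1=\gamma(1-p^Ta/q)$. With $\lambda=1-\gamma_0/\gamma$, we conclude that

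$$p^Ta\le\lambda q\quad\Longrightarrow\quad a\text{ is hidden at }p. \tag{12}$$

(i) For uniform $a\in\mathcal A$, the variable $p^Ta/q$ has mean zero, and one block changes it by at most $2/k$. By (F1) we may take $\pi_0=e^{-\lambda^2k/2}$. Since $1/|\mathcal A|\le\pi_0$, Lemma 2 gives $K+1\ge e^{\lambda^2q/(2\ell)}/2$.

(ii) Take the code from (F2) and $k=J^g$. To a message $w$ assign the point $a(w)\in\mathcal A$ whose block $(j_1,\dots,j_g)$ is $\psi(\mathrm{Enc}(w)_{j_1},\dots,\mathrm{Enc}(w)_{j_g})$. We claim that, for rational $p\in\Theta$, all $w$ with $p^Ta(w)>\lambda q$ can be listed in polynomial time.

The coordinates are indexed by $(I,j_1,\dots,j_g)$. Partition them into groups of size $J$ by letting only the index $j_{\min I}$ vary. On each group $a(w)$ equals $\pm\mathrm{Enc}(w)$. Hence the restriction $u$ of $p$ to some group satisfies $|u^T\mathrm{Enc}(w)|>\lambda J$. Entrywise,

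$$u=\frac12\int_{-1}^1\operatorname{sign}(u-t)\,dt,$$

so $u$ is a convex combination of at most $J+1$ explicit sign vectors. One of them, or its negative, has inner product greater than $\lambda J$ with $\mathrm{Enc}(w)$. Decoding all these vectors, for all groups, proves the claim.

Given a Boolean formula, consider the following program. On input $p$ it forms the list just described. If a listed $w$ satisfies the formula, it returns $F^{a(w)}(p)$, and otherwise it returns $F^0(p)$. If the formula has exactly one satisfying assignment $w^*$, then by (12) the program computes $F^{a(w^*)}$. Locating the parameter from $y=0$ determines $a(w^*)$ by rounding, and then $w^*$ by the claim. It remains to apply (F3). ∎

*F. The polytopic case*

By Proposition 1, a hard example with $2<\alpha<3$ cannot have a uniform margin. Different samples must carry different seminorms. The construction below uses consistent families of marginals, as in [22].

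**Theorem 3**. *Let $1\le\alpha<3$. There are $c>0$ and, for arbitrarily large $q$, approximations by symmetric polytopes with $\Theta=[0,1]^q$, $m\le q/c$, $\Lambda\le q/c$ and margin $\alpha$ with level $c/q$, for which locating the parameter requires at least $\exp(q^c)$ probes in the worst case.*

**Proof**. Fix $\beta\in(\alpha,3)$ and integers $J\ge9/(3-\beta)$, $\ell\ge32$ such that

$$\zeta=1-\frac\alpha\beta\Big(1+\frac2J+\frac{128}\ell\Big)>0.$$

Let $k\ge2\ell$ and write $[J]=\{1,\dots,J\}$. Constants below depend only on $\alpha$.

*Step 1: the parameters and the samples.* Consider signed measures on $[J]^k$. A parameter $p$ is the family of marginals $p_V$, over all $V\subset[k]$ with $|V|=\ell$, of such a measure with total mass one. This family also determines the marginals on smaller sets. The parameters form an affine space, whose dimension we call $q$. A difference $u$ of two parameters has marginals of total mass zero.

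For each $V$ there is a measure whose only nonzero marginal of size $\ell$ is the one on $V$: take a product with factors $\delta_1-\delta_2$ on $V$ and $\delta_1$ elsewhere, where $\delta_j$ is the unit mass at $j$. Hence

$$\binom k\ell\le q\le(Jk)^\ell .$$

As coordinates, choose $q$ of the entries $p_V(w)$ whose linear parts have the largest absolute determinant. By Cramer's rule, every entry of a difference $u$ is at most $q\|u\|$ in absolute value. Let $\mathcal A$ consist of the parameters of the unit masses at the words $z\in[J]^k$. They are $J^k$ distinct vertices of $[0,1]^q$.

Below, $V$ ranges over sets of size $\ell$ and $U$ over sets of size $\ell-1$. A sample of the first kind is a pair $(V,T)$ with $T\subset[J]^V$, and

$$c^Tu=u_V(T),\qquad d(u)=2\operatorname{avg}_{V'}\|u_{V'}\|,\qquad F^0(p)=p_V(T)-\tfrac12 .$$

A sample of the second kind is a pair $(U,T)$ with $T\subset[J]^U$. Let $\sigma=1$ on $T$ and $\sigma=-1$ outside $T$. For $t\notin U$ put

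$$Y_t(u)=\max_{w\in[J]^U,\ j\in[J]}|2u_{U\cup\{t\}}(w,j)-\sigma(w)u_U(T)|,$$

and define

$$c^Tu=u_U(T),\qquad d(u)=\frac1\beta\max\Big\{|u_U(T)|,\ \operatorname{avg}_{t\notin U}Y_t(u)+\frac2J\|u_U\|\Big\},\qquad F^0(p)=\frac{4p_U(T)-2}3 .$$

These seminorms are polyhedral, and $m$ and $\Lambda$ are $O(q)$. The map $F^0$ satisfies (3). For the first kind this is clear, and for the second it follows from $|u_U(T)|/3\le d(u)$.

*Step 2: two inequalities.* A *line* in direction $t\in V$ is a subset of $[J]^V$ obtained by fixing all coordinates except $t$. Its entries in $u_V$ sum to an entry of $u_{V\setminus\{t\}}$. The $\ell$ lines through a largest entry of $u_V$ are otherwise disjoint. Therefore

$$\ell\|u_V\|\le\sum_{t\in V}\|u_{V\setminus\{t\}}\|_1+\|u_V\|_1. \tag{13}$$

On each line take the smaller of the positive mass and the absolute negative mass of $u_V$. Let $\omega(V,t)$ be the maximum of this quantity over the lines in direction $t$. Then

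$$\sum_{t\in V}\omega(V,t)\le\|u_V\|_1. \tag{14}$$

To see this, choose a maximizing line in each direction. The incidence graph of these lines and their points is a forest, because a path that changes each of several coordinates exactly once cannot close up. Root each component at a point and remove from each line its parent point. The remaining sets are disjoint. Each contains all positive entries or all negative entries of its line, which proves (14).

*Step 3: the margin.* Put

$$n_1=\operatorname{avg}_V\|u_V\|_1,\qquad n_\infty=\operatorname{avg}_V\|u_V\|,\qquad n_0=\operatorname{avg}_U\|u_U\|_1 .$$

Note that $n_1\ge\|u\|/q$.

Suppose first that $n_1\ge16n_\infty$. Choose $V$ with $\|u_V\|_1\ge n_1$, and let $T$ be the set where $u_V>0$. For this sample of the first kind,

$$c^Tu-\alpha d(u)\ge n_1/2-6n_\infty\ge n_1/8 .$$

Otherwise (13) gives $n_1\le16n_0+16n_1/\ell$, so $n_1\le32n_0$. For each $U$ take the sample of the second kind in which $T$ is the set where $u_U>0$. Put $P=u_U(T)=\|u_U\|_1/2$, and note that $\|u_U\|\le P$.

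On the line $\{(w,j):j\in[J]\}$, the entries whose sign is opposite to $\sigma(w)$ have total absolute mass at most $\omega=\omega(U\cup\{t\},t)$. Consequently

$$-\omega\le\sigma(w)u_{U\cup\{t\}}(w,j)\le P+\omega,\qquad\text{and so}\qquad Y_t(u)\le P+2\omega .$$

By (14), the average of $\omega$ over $U$ and $t$ is at most $n_1/\ell\le(64/\ell)\operatorname{avg}_UP$. Thus

$$\operatorname{avg}_U[c^Tu-\alpha d(u)]\ge\zeta\operatorname{avg}_UP\ge\zeta n_1/64 .$$

In both cases (4) holds with $\vartheta=\zeta/(64q)$.

*Step 4: most points are hidden.* Fix a probe $p$. Let $a\in\mathcal A$ correspond to a uniform word $z$, and put $u=a-p$.

For samples of the first kind, the left side of (11) is $1/2$. For each $V$, at most one value of $z_V$ gives $\|u_V\|<1/2$, so $En_\infty\ge3/8$. Changing one letter of $z$ changes $n_\infty$ by at most $\ell/k$. By (F1), $n_\infty\ge1/4$ except with probability $\exp(-k/(32\ell^2))$. In that event (11) holds for all these samples.

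For a sample $(U,T)$ of the second kind, condition on $z_U=w$, which fixes $u_U$. Put $Q=2-\sigma(w)u_U(T)$. Then $Q=1+p_U(T)$ if $w\in T$, and $Q=2-p_U(T)$ otherwise. In both cases the left side of (11) equals $|Q|/3$.

If $|Q|\le1$, then $\beta d(u)\ge|u_U(T)|=|2-Q|\ge|Q|$, and (11) holds.

Let $|Q|>1$. The entry $(w,z_t)$ gives $Y_t(u)\ge|Q-2p_{U\cup\{t\}}(w,z_t)|$. Since $p_U(w)=1-u_U(w)$, averaging over $z_t$ yields

$$EY_t(u)\ge\Big|Q-\frac2Jp_U(w)\Big|\ge|Q|-\frac2J-\frac2J\|u_U\| .$$

Each $Y_t$ depends only on $z_t$ and varies by at most $2$, and there are at least $k/2$ of them. By (F1), except with probability $\exp(-k/(4J^2))$,

$$\beta d(u)\ge|Q|-3/J\ge(1-3/J)|Q|\ge\beta|Q|/3 .$$

This is (11).

A union bound gives $\pi_0\le(m+1)e^{-c_1k}$ with $c_1>0$. Here $m$ is polynomial in $k$, and $k\ge q^{1/\ell}/J$. Lemma 2 completes the proof. ∎

## 5. Set state observer

The proof of Theorem 1 uses only (6). Successive residuals may therefore come from different time windows and different values of the unmeasured vector $\rho$. This allows the estimator to run on-line with one copy of the plant:

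$$\dot\xi=f(t,\xi,p)+L(y-C\xi), \tag{15}$$

where $p(t)\in\Theta$ is piecewise constant. Now $y$ denotes the continuous measurement and $\|v(t)\|\le\eta$. The initial state is unknown, but a bound $\|\xi(0)-x(0)\|\le e_0$ is given. Solutions are assumed to exist for $t\ge0$.

**Assumption 2**. *The identity (2) holds for all $x,\xi$, with $\|G(\rho)\|\le\bar g$. There are $\mu,\lambda,T>0$ such that, for every admissible $\rho$, the transition matrix of $A(\rho(t))-LC$ is bounded by $\mu e^{-\lambda(t-t_0)}$. Moreover, for the solution of*

$$\dot\Omega=[A(\rho(t))-LC]\Omega+G(\rho(t)),\qquad\Omega(0)=0,$$

*the $m$ rows of $C\Omega$ sampled in each window $[jT,(j+1)T]$, $j\ge1$, belong to the sets $c_i+D_i$.*

Put

$$Z=\mu e_0+\frac\mu\lambda(2\bar gW+\|L\|\eta),\qquad \bar\eta=\Big(1+\frac\mu\lambda\|C\|\|L\|\Big)\eta+\vartheta\varepsilon,$$

and choose $T_0\ge0$ with $\mu\|C\|Ze^{-\lambda T_0}\le\vartheta\varepsilon$. To make a probe, hold $p$ constant for the time $T_0$ and then until the end of the next full window. Take the samples of $C\xi-y$ in that window as the residual. Run the procedure of Section 4.B with $\bar\eta$ in place of $\eta$, and set $p=\hat\theta$ when it stops.

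**Theorem 4**. *Let Assumption 2, the inequality (4) and one of the conditions (i)–(iii) of Theorem 1 hold. Then the procedure stops at a time $t_1\le K(T_0+2T)$. With $R=\bar\eta/\vartheta+\varepsilon$, we have $\|\theta-\hat\theta\|\le R$ and*

$$\|x(t)-\xi(t)\|\le\mu Ze^{-\lambda(t-t_1)}+\frac\mu\lambda(\bar gR+\|L\|\eta),\qquad t\ge t_1 .$$

**Proof**. The error $e=\xi-x$ obeys

$$\dot e=[A(\rho)-LC]e+G(\rho)(p-\theta)+Lv. \tag{16}$$

By variation of constants, $\|\Omega\|\le\mu\bar g/\lambda$, and both $e$ and $z=e-\Omega(p-\theta)$ are bounded by $Z$. While $p$ is constant, $\dot z=[A(\rho)-LC]z+Lv$, as in [3]. After the waiting time $T_0$ we therefore have $\|Cz-v\|\le\bar\eta$.

Since $C\xi-y=C\Omega(p-\theta)+Cz-v$, the residuals satisfy (6) with $\bar\eta$. The proof of Theorem 1 gives the bounds on $t_1$ and $\hat\theta$. The state bound follows from (16), started at $t_1$. ∎

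## 6. Fault detection

Return to the setting of Section 2, and let $\Theta$ describe the fault-free parameters. A consistency test must decide whether some $\theta\in\Theta$ explains the record. The same thresholds govern this problem.

**Corollary 1**. (i) *Under the conditions of Theorem 1, there is a test with at most $K+1$ probes that raises no alarm if $\Theta_y$ is nonempty, and raises an alarm whenever*

$$\min_{\theta\in\Theta}\|F(\theta)-y\|>\eta+\Lambda(\eta/\vartheta+\varepsilon). \tag{17}$$

(ii) *For the approximations of Theorems 2 and 3 with large $q$, consider a randomized test that distinguishes the case $\min_\Theta\|F-y\|=0$ from the case $\min_\Theta\|F-y\|\ge\vartheta/2$ with error probability at most $1/3$. In the worst case it requires at least $e^{cq}$ and $\exp(q^c)$ probes respectively, for some $c>0$.*

**Proof**. (i) Run the procedure. Raise an alarm if it reports that $\Theta_y$ is empty, or if $\|F(\hat\theta)-y\|$ exceeds the right side of (17). By (3) and (9), neither happens when $\Theta_y$ is nonempty. Under (17), one of them must happen.

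(ii) Take $y=0$. For large $q$, at least two points of $\mathcal A$ are hidden at any given $p$, and one of them satisfies $\|p-a\|\ge1/2$. By (4) and (11), $\|F^0(p)\|\ge\vartheta/2$. Thus $F^0$ belongs to the second case, while every $F^a$ belongs to the first. As in Lemma 2, the alarm probabilities for $F^0$ and for a random $F^a$ differ by at most $K\pi_0$, where $K$ is now the number of probes of the test. Hence $K\ge1/(3\pi_0)$. ∎

## 7. Conclusion

For nonlinearly parameterized systems, a guaranteed LPV approximation whose regressors are all persistently exciting does not by itself remove the exponential cost of set-membership estimation. Polynomially many integrations suffice once PE survives a fixed dilation of the enclosures by more than $\sqrt2$ for ellipsoids, more than $2$ for intervals and zonotopes, or at least $3$ for arbitrary symmetric convex sets. None of these constants can be lowered. The same constants govern consistency tests. Under an additional stability assumption the estimator runs on-line with a single copy of the plant.

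The boundary values $\alpha=\sqrt2$ and $\alpha=2$ are not decided here. It also remains open whether the arithmetic between integrations can be made polynomial when the margin is not uniform.
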